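\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{notation}{Notation}

\newcommand{\sB}{\mathcal B}
\newcommand{\sA}{\mathcal A_U}
\newcommand{\sU}{\mathcal U}
\newcommand{\sR}{\mathcal R}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\re}{Re}

\title{\Large Partial Contamination of a Bounded Predictor in Banach Spaces:\\
Dimension-Free Inverse Weights and Minimax Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of an $\alpha$-H\"older regression function at a point of a separable Banach space. The predictor is bounded and is observed with an additive error that has a known law and vanishes with probability at least $p_0$. Guha Niyogi and Dey construct inverse weights from the error law alone when $p_0>1/2$. We construct approximate inverse weights for every $p_0>0$, with bounds that do not depend on the space or on the rest of the error law, and we prove lower bounds for the least favourable error law. For polynomial small-ball probabilities and $1/2\le p_0<1$, we find the exact minimax rate, which is polynomial and is the same in every space. For $0<p_0<1/2$, the rate is $(\log\log n/\log n)^\alpha$ in every Hilbert space, and it is within a factor $(\log\log n)^{\alpha/2}$ of this in every Banach space. For small-ball probabilities $\exp(-r^{-\kappa})$ in a Hilbert space, the rate changes from $(\log n)^{-\alpha/\kappa}$ to $(\log n)^{-\alpha/(\kappa+1)}$ when $p_0$ falls below $1/2$.
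\end{abstract}

\noindent\textbf{Keywords:} partial contamination; inverse weighting; minimax lower bounds; Banach space regression

\section{Introduction}

Nonparametric regression estimates $m(x)=\E\{Y\mid X=x\}$ by averaging responses whose predictors lie near $x$. If only $W=X+U$ is recorded, one cannot tell which predictors these are. In Euclidean spaces the usual remedy is a deconvolution kernel \citep{FT}. For functional predictors, \citet{GD} propose to look directly for an inverse weight, that is, a function $L$ such that $\E\{L(W)\mid X\}$ is a local kernel in $X$. Their general construction involves the unknown law of $X$. The one case in which they obtain $L$ from the error law alone is the partial contamination model
\begin{equation}\label{eq:partial}
P_U=p_0\delta_0+(1-p_0)\nu
\end{equation}
with $p_0>1/2$. There a Neumann series gives the stability bound $(2p_0-1)^{-1}$, for every Banach space and every $\nu$. This paper asks how far a result with this uniformity can be improved.

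In finite dimensions, model \eqref{eq:partial} goes back to \citet{Hesse}. \citet{LW} develop the theory of density estimation in $\bbR^d$ when the characteristic function of $U$ is bounded away from zero, which is automatic only for $p_0>1/2$. On the line, characteristic functions with zeros are treated by \citet{DM} and \citet{BG}, and \citet{Meister} obtains logarithmic rates for compactly supported densities by extrapolating in the frequency domain. These results are not uniform in the dimension, and the dimension can matter greatly. For example, if the $d$ bits of a binary vector are flipped independently, then $\exp\{\Theta(d^{1/3})\}$ observations are needed to estimate the probability of one point \citep{PSW}. The same paper finds a dimension-free transition at $1/2$ for a different model, with visible erasures. We know of no earlier bound for \eqref{eq:partial} with $p_0\le1/2$ that is uniform in both $\nu$ and the dimension.

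Our main result is that, for bounded predictors, any positive fraction of unlabelled clean observations gives such a bound. It holds in every separable Banach space, including $L^1$ and $C[0,1]$, and it allows the characteristic functional of $U$ to vanish on open sets. We pair it with lower bounds built on a single line. For polynomial small-ball probabilities, the two together show that the worst error in an arbitrary Banach space is no more harmful than the worst error on $\bbR$. This holds up to constants when $p_0\ge1/2$, and up to a factor $(\log\log n)^{\alpha/2}$ when $p_0<1/2$.

Section \ref{sec:method} describes the model and the weights. Section \ref{sec:results} states the assumptions and gives upper and lower bounds on the size of an inverse weight. Section \ref{sec:rates} derives the minimax rates, whose lower bounds apply to all estimators. Section \ref{sec:disc} discusses what remains open. The proofs are in the Appendix.

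\section{Methodology}\label{sec:method}

Let $(\sB,\|\cdot\|)$ be a nonzero real separable Banach space. We observe $n$ independent copies of $(Y,W)$, where $W=X+U$ and $U$ is independent of $(X,Y)$. The law $P_U$ is known and belongs to
\[
\sU(p_0)=\{P_U:P_U(\{0\})\ge p_0\},
\]
the set of all laws of the form \eqref{eq:partial}. By translation, we take the target point to be $x=0$. Write $B_r=\{z:\|z\|\le r\}$. Following \citet{GD}, put $(\sA L)(z)=\int L(z+u)\,P_U(du)$, so that $\E\{L(W)\mid X,Y\}=(\sA L)(X)$.

\begin{notation}
Let $0\le r\le h$ and $\eta\ge0$. A bounded Borel function $L:\sB\to\bbR$ is an \emph{$(h,r,\eta)$-weight} if $\sA L=K+R$ on $B_1$, where $K$ and $R$ are Borel and
\[
K\ge\one_{B_r},\qquad K=0\text{ outside }B_h,\qquad |R|\le\eta .
\]
\end{notation}

Thus $h$ is the bandwidth, $r$ is the radius of a ball that is sure to receive weight, and $\eta$ bounds the residual. The definition does not involve $P_X$. We do not prescribe the kernel $K$, and our constructions adapt it to $P_U$. Given $L$, set
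\[
\widehat N=\frac1n\sum_{i=1}^nY_iL(W_i),\qquad \widehat D=\frac1n\sum_{i=1}^nL(W_i).
\]
Let $\widehat m_L$ be $\widehat N/\widehat D$ truncated to $[-1,1]$, with $\widehat m_L=0$ if $\widehat D=0$.

\begin{notation}
For a complex Borel measure $\mu$, we write $\|\mu\|$ for its total variation norm and $\widehat\mu(\xi)=\int e^{i\xi(u)}\mu(du)$ for $\xi\in\sB^*$. Measures act on bounded functions by $(\mu f)(z)=\int f(z+u)\,\mu(du)$. Products, powers and exponentials of measures refer to convolution. The distance from $z$ to a subspace $F$ is $d(z,F)$. We fix a unit vector $\mathbf e\in\sB$.
\end{notation}

\section{Results}\label{sec:results}

Fix $\alpha\in(0,1]$ and a continuous, strictly increasing function $\varphi$ on $[0,1]$ with $\varphi(0)=0$ and $\varphi(1)=1$. We use three conditions on the law of $(X,Y)$.

\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $\|X\|\le1$ almost surely.
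\item\label{A2} $\bbP\{\|X\|\le r\}\ge\varphi(r)/4$ for $0<r\le1$.
\item\label{A3} $\E Y^2\le1$, $|m(0)|\le1$, and $|m(z)-m(0)|\le\|z\|^\alpha$ for all $z$.
\end{enumerate}

Assumption \ref{A2} is a small-ball condition, and \ref{A3} is a normalized form of the pointwise H\"older condition of \citet{GD}. Together they determine $m(0)$ from the law of $(X,Y)$. Assumption \ref{A1} requires neither compactness nor smoothness of the predictor. It cannot simply be dropped when $p_0<1/2$; see Remark \ref{rem:needed}.

The first lemma reduces estimation to the construction of weights.

\begin{lemma}\label{lem:risk}
Under \ref{A1}--\ref{A3}, every $(h,r,\eta)$-weight $L$ with $0<r\le1$ satisfies
\[
\E|\widehat m_L-m(0)|\le2h^\alpha+\frac{32}{\varphi(r)}\Big(\eta+\frac{\|L\|_\infty}{\sqrt n}\Big).
\]
\end{lemma}

The next theorem is the main result. It covers the range in which the Neumann series can diverge.

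\begin{theorem}[A clean minority]\label{thm:minority}
For $0<p_0<1/2$ there is a constant $C$, depending only on $p_0$, such that the following hold for every $\sB$, every $h\in(0,1/2]$ and every integer $T\ge1$.
\begin{enumerate}[label=(\roman*)]
\item Every $P_U\in\sU(p_0)$ admits an $(h,r,e^{-T})$-weight with
\[
r=C^{-1}(h/T)^C,\qquad \log\|L\|_\infty\le CT^{3/2}/h .
\]
\item If $\sB$ is a Hilbert space, one can take $r=h/C$ and $\log\|L\|_\infty\le CT/h$.
\item If $h\le1/C$ and $T\ge C$, there is $P_U\in\sU(p_0)$ for which every $(h,r,e^{-T})$-weight, with any $r$, has $\log\|L\|_\infty\ge T/(Ch)$.
\end{enumerate}
\end{theorem}

Part (i) yields a stability inequality for deconvolution in which no dimension appears. If $\mu$ is a signed measure on $B_1$ that is nonnegative on $B_h$, then integrating $\sA L$ against $\mu$ gives
\[
\mu(B_r)\le e^{-T}\|\mu\|+\exp(CT^{3/2}/h)\,\|\mu*P_U\| .
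\]

The construction has three steps. First, we find a subspace $F$, of dimension polynomial in $T/h$, that splits the errors into two kinds. Errors very close to $F$ are absorbed by compound Poisson smoothing. Sums of the other errors disperse so fast that a truncated Neumann series works for any $p_0>0$. This inverts $\sA$ at every frequency where the transform of the first part is not small. Second, we write a kernel as an average over a Gaussian frequency. Its covariance is chosen so that, with probability $1-O(e^{-T})$, a short segment starting at this frequency contains many invertible frequencies. Third, we extrapolate along the segment. The exponential cost depends on the length of the segment and not on $\dim F$.

For $p_0\ge1/2$ there are exact weights, and they are much smaller.

\begin{theorem}[At least half clean]\label{thm:majority}
There is an absolute constant $C$ such that the following hold for every $\sB$, every $p_0\in[1/2,1]$ and every $h\in(0,1/2]$. Put $\Lambda=\min\{(2p_0-1)^{-1/2},h^{-1}\}$.
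\begin{enumerate}[label=(\roman*)]
\item Every $P_U\in\sU(p_0)$ admits an $(h,h/6,0)$-weight with $\|L\|_\infty\le C\Lambda$. For each $\eta\in(0,1]$, it also admits an $(h,h/6,C\eta)$-weight with $\|L\|_\infty\le C/\eta$.
\item There is $P_U\in\sU(p_0)$ for which every $(h,r,0)$-weight has $\|L\|_\infty\ge\Lambda/C$.
\end{enumerate}
\end{theorem}

The factor $(2p_0-1)^{-1}$ of \citet{GD} bounds the inverse operator on all bounded functions. For regression it can therefore be replaced by its square root, and by no smaller power uniformly in $h$. At a fixed bandwidth the weights stay bounded as $p_0\downarrow1/2$.

\section{Minimax rates and lower bounds}\label{sec:rates}

Define the minimax risk under the least favourable error law by
\[
\sR_n(p_0)=\sup_{P_U\in\sU(p_0)}\ \inf_{\widehat m}\ \sup\ \E|\widehat m-m(0)| .
\]
The inner supremum is over laws satisfying \ref{A1}--\ref{A3}. The infimum is over all estimators, which may depend on $P_U$. Our lower bounds use the following form of Le Cam's two-point method.

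\begin{lemma}\label{lem:two}
Let $h\in(0,1/2]$ and $P_U\in\sU(p_0)$. Let $w$ be a discrete finite signed measure on $B_1$ with $w(\{0\})=1$, with no other mass in $B_h$, and with
\begin{equation}\label{eq:budget}
\varphi(h)h^\alpha\int_{z\ne0}\|z\|^{-\alpha}\,|w|(dz)\le1 .
\end{equation}
Then $\sR_n(p_0)\ge h^\alpha/4$ if either of the following holds.
\begin{enumerate}[label=(\alph*)]
\item $n\varphi(h)\|w*P_U\|\le1$.
\item For some probability measure $\mu_2$ on $B_1\setminus B_h$, the measure $w*P_U$ has a density $g$ with respect to $\mu_2*P_U$, and $n\varphi(h)^2h^{2\alpha}\int g^2\,d(\mu_2*P_U)\le1$.
\end{enumerate}
\end{lemma}

In the next two theorems, the bounds hold for all sufficiently large $n$. Neither the constants nor the threshold for $n$ depends on $\sB$.

\subsection{Polynomial small-ball probabilities}

\begin{theorem}\label{thm:poly}
Let $\varphi(r)=r^\kappa$ with $\kappa>0$, and put $\beta=\alpha+\kappa$.
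\begin{enumerate}[label=(\roman*)]
\item For each $\bar p<1$, uniformly over $1/2\le p_0\le\bar p$,
\[
\sR_n(p_0)\asymp\min\Big[\{n(2p_0-1)\}^{-\alpha/(2\beta)},\ n^{-\alpha/\{2\beta+2\min(1,\beta)\}}\Big].
\]
\item For each fixed $p_0\in(0,1/2)$,
\[
c\Big(\frac{\log\log n}{\log n}\Big)^\alpha\le\sR_n(p_0)\le C\Big(\frac{(\log\log n)^{3/2}}{\log n}\Big)^\alpha .
\]
If $\sB$ is a Hilbert space, then $\sR_n(p_0)\asymp(\log\log n/\log n)^\alpha$.
\end{enumerate}
\end{theorem}

Hence a polynomial rate that is uniform in $\nu$ exists exactly when $p_0\ge1/2$. The endpoint $p_0=1/2$, at which the first term in (i) is read as infinity, has its own slower exponent.

\subsection{Smaller small-ball probabilities}

Many functional predictors have small-ball probabilities that decay faster than every power. For example, a bounded random series with independent uniform coefficients on geometrically decreasing scales satisfies a bound of the form $\exp\{-C\log^2(1/r)\}$ for small $r$. Polynomially decreasing scales lead to exponential small-ball probabilities.

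\begin{theorem}\label{thm:exp}
\begin{enumerate}[label=(\roman*)]
\item If $\log\{1/\varphi(r)\}=r^{-o(1)}$ as $r\downarrow0$ and $0<p_0<1/2$, then $\sR_n(p_0)=(\log n)^{-\alpha+o(1)}$.
\item If $\varphi(r)=\exp(1-r^{-\kappa})$ with $\kappa>0$ and $1/2\le p_0\le1$, then $\sR_n(p_0)\asymp(\log n)^{-\alpha/\kappa}$.
\item If $\varphi$ is as in (ii) and $0<p_0<1/2$, then $\sR_n(p_0)\ge c(\log n)^{-\alpha/(\kappa+1)}$. This is the exact order when $\sB$ is a Hilbert space.
\end{enumerate}
\end{theorem}

Part (ii) includes the error-free case $p_0=1$. For this class, contamination therefore leaves the rate unchanged if and only if $p_0\ge1/2$.

\begin{remark}[The atom and the bound on $X$]\label{rem:needed}
Neither hypothesis can be omitted. For $p_0=0$, apply Lemma \ref{lem:two}(a) with $h=1/2$, $w=\delta_0-\delta_{\mathbf e}$ and $U$ uniform on a sufficiently long segment of $\bbR\mathbf e$. This gives $\inf_n\sR_n(0)>0$. For $0<p_0<1/2$, taking $b_j\equiv1$ in the proof of Lemma \ref{lem:gap} gives a measure $w$ of unbounded support with $w*P_U=0$. The proof of Lemma \ref{lem:two}, with $M=1$ and $h$ small, then shows that without \ref{A1} the value $m(0)$ need not be identifiable.
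\end{remark}

\section{Discussion}\label{sec:disc}

For bounded predictors, the condition $p_0>1/2$ is not needed for inverse weights that are uniform in the error law and the space. What changes below $1/2$ is their size, which becomes exponential in $1/h$. The minimax lower bounds show that no other estimator avoids this cost.

These are worst-case statements. The least favourable $\nu$ depends on $n$, and a fixed $\nu$ may allow a faster rate. The constants in Theorem \ref{thm:minority} grow quickly as $p_0\downarrow0$, and we make no claim of computational efficiency.

Two questions remain open, both for $p_0<1/2$ outside Hilbert spaces. The first is whether $T^{3/2}$ can be replaced by $T$ in Theorem \ref{thm:minority}(i), which would close the gap in Theorem \ref{thm:poly}(ii). The second is whether $r$ can be taken proportional to $h$. Achieving both at once would extend the upper bound in Theorem \ref{thm:exp}(iii) to all separable Banach spaces.

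\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:risk}]
Put $D=\E K(X)\ge\varphi(r)/4$ and $\Delta=\eta+\|L\|_\infty/\sqrt n$. Then $\E|\widehat D-D|\le\Delta$. The mean of $\widehat N-m(0)\widehat D$ is $\E[\{m(X)-m(0)\}(K+R)(X)]$, which is at most $h^\alpha D+\eta$ in absolute value. Its standard deviation is at most $2\|L\|_\infty/\sqrt n$.

On $\{\widehat D\ge D/2\}$ the error is at most $2|\widehat N-m(0)\widehat D|/D$. The complement has probability at most $2\Delta/D$, and there the error is at most $2$. The risk is therefore at most $2h^\alpha+8\Delta/D$.
\end{proof}

Four lemmas prepare for Theorem \ref{thm:minority}. Until the end of its proof, $c$ and $C$, with or without subscripts, are positive constants depending only on $p_0$.

\begin{alemma}\label{lem:reg}
Let $\mu$ be a positive Borel measure of mass at most one on a Banach space. Let $b,q\ge1$ be integers, and let $\Gamma>1$ and $\rho^*>0$. There are a subspace $F$ with $\dim F\le bq$ and a number $\rho\in[\Gamma^{-b}\rho^*,\rho^*]$ such that
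\[
\mu\{u:d(u,F)>\rho/\Gamma,\ d(u,F')\le\rho\}\le1/b
\]
for every subspace $F'\supset F$ with $\dim F'\le\dim F+q$.
\end{alemma}

\begin{proof}
Put $\rho_j=\Gamma^{j-b}\rho^*$ and $F_0=\{0\}$. If the pair $(F_j,\rho_{j+1})$ fails, let $F_{j+1}$ be a subspace violating the inequality. Then
\[
\mu\{d(\cdot,F_{j+1})\le\rho_{j+1}\}>\mu\{d(\cdot,F_j)\le\rho_j\}+1/b .
\]
This cannot happen for all of $j=0,\dots,b-1$.
\end{proof}

The next lemma inverts $\sA$ at a single frequency. Estimates like \eqref{eq:poisson} are familiar from compound Poisson approximation; see \citet{Cek}.

\begin{alemma}\label{lem:single}
Let $P_U\in\sU(p_0)$, let $J\ge1$ be an integer, and let $\rho^*>0$. There are a subspace $F$ with $\dim F\le CJ$, a number $\rho\in[(CJ)^{-C}\rho^*,\rho^*]$, a positive measure $S\le P_U$ with $S(\{0\})\ge p_0$, and a Borel function $\chi:\sB\to[0,1]$, such that:
\begin{enumerate}[label=(\alph*)]
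\item $\chi\ge1/2$ on $B_{\rho/4}$, and $\chi(z)\le2^{-J}$ if $d(z,F)>\rho$;
\item for every $\xi\in\sB^*$ with $|\widehat S(\xi)|\ge p_0/4$, there is a complex Borel function $L_\xi$ with $\|L_\xi\|_\infty\le8/p_0$ and $\|\sA L_\xi-e^{i\xi}\chi\|_\infty\le2^{-J}$.
\end{enumerate}
If $F$ is only required to be finite-dimensional, one can take $\rho=\rho^*$.
\end{alemma}

\begin{proof}
Put $b=\lceil32/p_0\rceil$ and $M=\lceil e(16/p_0)^2\rceil J$. Apply Lemma \ref{lem:reg} to $P_U$ with $q=bJ$ and $\Gamma=12M$. Let $S$ be the restriction of $P_U$ to $\{d(\cdot,F)\le\rho/\Gamma\}$, and let $D=P_U-S$. Put $\chi_0=\one\{d(\cdot,F)\le\rho/2\}$.

\medskip\noindent\emph{Step 1: errors away from $F$.} We claim that
\begin{equation}\label{eq:disperse}
\|D^t\chi_0\|_\infty\le(2/b)^t\le(p_0/16)^t,\qquad 0\le t\le J .
\end{equation}
Fix $z\in\sB$ and $1\le t\le J$. Complete $D$ to a probability measure by placing the missing mass at $0$. Draw an array with $t$ rows and $b$ columns independently from this measure, and reveal its entries one at a time, row by row. Call a nonzero entry \emph{old} if it lies within distance $\rho$ of the span of $F$ and the earlier entries, and \emph{new} otherwise. By the choice of $F$, each entry is old with conditional probability at most $1/b$. If $O_j$ counts the old entries in row $j$, then $\E\prod_j(1+O_j)\le2^t$.

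A \emph{hit} is a choice of one position in each row such that the chosen entries $u_j$ are nonzero and $d(z+\sum_ju_j,F)\le\rho/2$. The expected number of hits is $b^t(D^t\chi_0)(z)$. Two different hits cannot use the same set of old positions. If they did, subtraction would give a nonempty signed sum of new entries, in distinct positions, within distance $\rho$ of $F$. The last of these entries would then be old. So there are at most $\prod_j(1+O_j)$ hits, which proves \eqref{eq:disperse}.

\medskip\noindent\emph{Step 2: errors near $F$.} Let $\Theta=\exp\{M(S-\|S\|\delta_0)\}$ and $\chi=\Theta\chi_0$. The law $\Theta$ is compound Poisson. Its number of jumps exceeds $3M$ with probability at most $e^{-3M+(e-1)M}\le e^{-M}\le2^{-J}$. A sum of at most $3M$ jumps lies within $\rho/4$ of $F$. This proves (a).

Fix $\xi$ as in (b), and put $\zeta=\widehat S(\xi)$. Let $S_\xi$ and $D_\xi$ have density $e^{i\xi}$ with respect to $S$ and $D$, and let $V=S_\xi-\zeta\delta_0$. For complex $a$ we have $|M+a|\le M+\re a+|a|^2/(2M)$. Hence, for complex $y$,
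\[
\|\exp(yV)\Theta\|\le\exp\int\big\{|M+ye^{i\xi}|-M-\re(ye^{i\xi})\big\}\,dS\le e^{|y|^2/(2M)} .
\]
Cauchy's estimate on the circle $|y|=\sqrt{tM}$ gives
\begin{equation}\label{eq:poisson}
\|V^t\Theta\|\le t!\,(tM)^{-t/2}e^{t/2}\le(et/M)^{t/2}\le(p_0/16)^t,\qquad1\le t\le J .
\end{equation}

\medskip\noindent\emph{Step 3: inversion.} Convolutions commute. The binomial theorem, \eqref{eq:disperse} and \eqref{eq:poisson} therefore give $\|(V+D_\xi)^t\chi\|_\infty\le(p_0/8)^t$ for $t\le J$. Put
\[
g=\sum_{t=0}^{J-1}(-1)^t\zeta^{-t-1}(V+D_\xi)^t\chi,\qquad L_\xi=e^{i\xi}g .
\]
Then $\|g\|_\infty\le8/p_0$, and
\[
e^{-i\xi}\sA L_\xi=(\zeta\delta_0+V+D_\xi)g=\chi-(-\zeta)^{-J}(V+D_\xi)^J\chi .
\]
The last term is bounded by $2^{-J}$, which proves (b).

For the final assertion, take $S=P_U$ and $\rho=\rho^*$. By separability, some finite-dimensional $F$ satisfies $\int\min\{1,d(u,F)/\rho\}\,P_U(du)\le2^{-J}p_0/4$. Then $\chi=\{1-d(\cdot,F)/\rho\}_+$ and $L_\xi=e^{i\xi}\chi/\widehat S(\xi)$ satisfy (a) and (b).
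\end{proof}

Put $\gamma=0$ if $\sB$ is a Hilbert space, and $\gamma=1$ otherwise. Every finite-dimensional subspace $H\subset\sB$ admits a linear map $\Phi_H$ from $\sB$ to the Euclidean space $\bbR^{\dim H}$ with
\begin{equation}\label{eq:john}
|\Phi_Hz|\ge\|z\|\quad(z\in H),\qquad\|\Phi_H\|\le(1+\dim H)^{\gamma/2}.
\end{equation}
In a Hilbert space, use the orthogonal projection. In general, John's theorem \citep{Ball} for the unit ball of $H^*$ gives unit functionals $\ell_j$ and numbers $a_j>0$ with $\sum a_j=\dim H$ and $\sum a_j\ell_j(z)^2\ge\|z\|^2$ on $H$. Extend the $\ell_j$ by the Hahn--Banach theorem, and compose $z\mapsto(\sqrt{a_j}\,\ell_j(z))_j$ with the orthogonal projection onto the image of $H$.

We also use two standard inequalities \citep{BLM}. A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $x$ with probability at most $e^{-x^2/2}$. Hoeffding's lemma states that $\E e^{xZ}\le e^{x\E Z+x^2/2}$ if $|Z|\le1$.

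The next lemma chooses the random frequency. Its second step is in the spirit of the lemma of \citet{Chang}, by which an event of probability $e^{-T}$ can correlate substantially with only $O(T)$ independent characters.

\begin{alemma}\label{lem:freq}
Let $S$ be a positive Borel measure on $\sB$ with $\|S\|\le1$ and $S(\{0\})\ge p_0$. Let $F$ be a finite-dimensional subspace, let $T\ge1$ be an integer, and let $\sigma>0$. There is a centered Gaussian element $\xi$ of a finite-dimensional subspace of $\sB^*$ with the following properties, where $C_1\ge1$.
\begin{enumerate}[label=(\alph*)]
\item The seminorm $s(z)=\{\E\xi(z)^2\}^{1/2}$ satisfies $s(z)\ge\sigma\|z\|$ on $F$, and $s(z)\le C_1(1+\dim F)^\gamma\sigma\|z\|$ on $\sB$.
\item On an event of probability at least $1-3e^{-T}$, there is $\ell\in\sB^*$ with $\|\ell\|\le C_1\sigma T^{(1+\gamma)/2}$ such that $\{t\in[0,2]:|\widehat S(\xi+t\ell)|\ge p_0/4\}$ has Lebesgue measure at least $p_0^2/64$.
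\end{enumerate}
\end{alemma}

\begin{proof}
\emph{Step 1: the covariance.} Put $\epsilon=p_0/16$, $N=\lceil2T/\epsilon^2\rceil$ and $\Delta=(1+\dim F)^{\gamma/2}$. Apply Lemma \ref{lem:reg} to the image of $S$ under $4\Delta\sigma\Phi_F$, with $b=\lceil1/\epsilon\rceil$, $q=T+N$, $\Gamma=\epsilon^{-2}$ and $\rho^*=1/\epsilon$. Call the resulting subspace $E_0$, so that $\dim E_0\le CT$. Set
\[
a=1/(\epsilon\rho)\in[1,C],\qquad v=4a\Delta\sigma\Phi_F,\qquad\mathcal N=\{u:d(vu,E_0)\le\epsilon\}.
\]
For every $E'\supset E_0$ with $\dim E'\le\dim E_0+T+N$, we then have
\begin{equation}\label{eq:far}
S\{u\notin\mathcal N:d(vu,E')\le1/\epsilon\}\le\epsilon .
\end{equation}

The quadratic form $y\mapsto\int_{\mathcal N}\langle y,vu\rangle^2S(du)$ on $E_0^\perp$ has trace at most $\epsilon^2$. Enlarge $E_0$ to $E$ by adding its $T$ leading eigenvectors, or all of them if there are fewer. On $E^\perp$ the form has trace at most $\epsilon^2$ and norm at most $\epsilon^2/T$.

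Let $\Pi$ be the orthogonal projection onto $E^\perp$, and let $H=\{z\in F:vz\in E\}$. Since $v$ is bijective on $F$, we have $\dim H=\dim E\le CT$. With independent standard Gaussian vectors $G_1,G_2$, define
\[
\xi_1(z)=\langle G_1,\Pi vz\rangle,\qquad\xi_2(z)=2\sigma\langle G_2,\Phi_Hz\rangle,\qquad\xi=\xi_1+\xi_2 .
\]
Write $s_1(z),s_2(z)$ for the standard deviations of $\xi_1(z),\xi_2(z)$. The upper bound in (a) follows from \eqref{eq:john}. For $z\in F$, choose $y\in H$ with $v(z-y)=\Pi vz$. Then $4\Delta\sigma\|z-y\|\le s_1(z)$, and so
\[
\|z\|\le|\Phi_Hz|+(1+\Delta)\|z-y\|\le\frac{s_2(z)+s_1(z)}{2\sigma}\le\frac{s(z)}\sigma .
\]

\medskip\noindent\emph{Step 2: an average over segments.} Let $\xi_2'$ be an independent copy of $\xi_2$, built from $G_2'$. Let $\tau$ be independent of everything else, with the symmetric triangular density on $[1-\epsilon,1+\epsilon]$. Then
\[
I:=\E\big[\widehat S\{\xi+\tau(\xi_2'-\xi_2)\}\,\big|\,G_1,G_2\big]=\int\omega(u)e^{i\xi_1(u)}S(du),
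\]
where $\omega(u)=\E_\tau\exp\{i(1-\tau)\xi_2(u)-\tau^2s_2(u)^2/2\}$. Clearly $|\omega|\le1$ and $\omega(0)=1$. The characteristic function of $1-\tau$ is nonnegative, and $t\mapsto e^{-t^2s_2(u)^2/2}$ is $1$-Lipschitz for $t\ge3/4$. Therefore $\re\omega\ge-\epsilon$.

As a function of $G_1$, the quantity $(\int_{\mathcal N}\xi_1^2\,dS)^{1/2}$ has mean at most $\epsilon$ and Lipschitz constant at most $\epsilon/\sqrt T$. It is thus at most $3\epsilon$ with probability at least $1-e^{-T}$. Since $0\in\mathcal N$, on this event
\[
\re\int_{\mathcal N}\omega e^{i\xi_1}\,dS\ge p_0-4\epsilon .
\]

Next fix $G_2$, and put $Z=-\re\int_{\mathcal N^c}\omega e^{i\xi_1}\,dS$. Complete $S$ to a probability measure by adding mass at $0$. Draw $u_1,\dots,u_N$ independently from it, independently of $G_1$, and put
\[
Z_j=-\one\{u_j\notin\mathcal N\}\re\{\omega(u_j)e^{i\xi_1(u_j)}\}.
\]
Let $\mathcal F_j$ be generated by the pairs $(u_l,\xi_1(u_l))$ with $l\le j$. Given $\mathcal F_{j-1}$ and $u_j$, the variable $\xi_1(u_j)$ is Gaussian with standard deviation $d(vu_j,E')$, where $E'=E+\operatorname{span}\{vu_l:l<j\}$. By \eqref{eq:far},
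\[
\E(Z_j\mid\mathcal F_{j-1})\le\epsilon+e^{-1/(2\epsilon^2)}\le2\epsilon .
\]
Also $\E(Z_j\mid G_1)=Z$. Jensen's inequality and repeated use of Hoeffding's lemma give
\[
\E e^{\epsilon NZ}\le\E e^{\epsilon(Z_1+\dots+Z_N)}\le e^{5N\epsilon^2/2}.
\]
Hence $\bbP(Z>3\epsilon)\le e^{-N\epsilon^2/2}\le e^{-T}$.

\medskip\noindent\emph{Step 3: one segment.} With probability at least $1-3e^{-T}$, we have both $\re I\ge p_0-7\epsilon$ and $|G_2|\le\sqrt{\dim H}+\sqrt{2T}$. Fix such an outcome. The event $|G_2'|^2>\dim H/\epsilon$ has probability at most $\epsilon$, and $|\widehat S|\le1$. So for some value of $G_2'$ outside this event, $\ell=\xi_2'-\xi_2$ satisfies
\[
\E_\tau|\widehat S(\xi+\tau\ell)|\ge p_0-8\epsilon=p_0/2 .
\]
It follows that $|\widehat S(\xi+\tau\ell)|\ge p_0/4$ with $\tau$-probability at least $p_0/4$. The density of $\tau$ is at most $1/\epsilon$, which gives the bound on the Lebesgue measure. Finally,
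\[
\|\ell\|\le2\sigma\|\Phi_H\|(|G_2|+|G_2'|)\le C_1\sigma T^{(1+\gamma)/2}.\qedhere
\]
\end{proof}

The last lemma supplies the lower bounds for $p_0<1/2$. As is usual in deconvolution, it concentrates a perturbation where the characteristic function of the error vanishes.

\begin{alemma}\label{lem:gap}
Let $0<p_0<1/2$. There are $C_0>1$ and $c_0>0$ with the following property. For every $h\in(0,1/2]$ and every integer $M\ge1$, there are $P_U\in\sU(p_0)$ and a finitely supported signed measure $w$ on $B_1$, with $w(\{0\})=1$ and no other mass in $B_h$, such that
\[
\|w\|\le C_0^M,\qquad\|w*P_U\|\le C_0^Me^{-c_0M/h}.
\]
\end{alemma}

\begin{proof}
We work on $\mathbb Z$, embedded in $\sB$ by $j\mapsto(jh/M)\mathbf e$. Let
\[
P_U(\{j\})=p_0\Big(\frac{\sin\pi p_0j}{\pi p_0j}\Big)^2,\qquad\text{so that}\qquad\widehat P_U(\theta)=\Big(1-\frac{|\theta|}{2\pi p_0}\Big)_+\quad(|\theta|\le\pi).
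\]
This is a probability law with mass $p_0$ at zero. Put $\epsilon=\pi(1-2p_0)/8$, $a=\epsilon/M$ and
\[
f(y)=\Big(\frac{\sin\epsilon y}{\epsilon y}\Big)^2\prod_{l=1}^M\frac{\sin\{a(l-y)\}\sin\{a(l+y)\}}{\sin^2(al)} .
\]
Then $f(0)=1$, and $f(j)=0$ for $1\le|j|\le M$. Since $\sin(al)\ge al/2$, we have $\prod_l\sin^{-2}(al)\le A:=(2e/\epsilon)^{2M}$. Hence $|f(y)|\le A\min\{1,(\epsilon y)^{-2}\}$. Moreover, $f(y)=\int e^{ity}\lambda(dt)$ for a measure $\lambda$ on $[-4\epsilon,4\epsilon]$ with $\|\lambda\|\le A$.

Put $N=\lfloor M/h\rfloor$, $b_j=\binom{2N}{N+j}/\binom{2N}N$ and $w(\{j\})=(-1)^jf(j)b_j$. The support conditions hold, and $\|w\|\le CA$. We have
\[
\widehat b(\theta)=4^N\tbinom{2N}N^{-1}\cos^{2N}(\theta/2),\qquad\widehat w(\theta)=\int\widehat b(\theta+\pi+t)\,\lambda(dt).
\]
If $|\theta|\le2\pi p_0$ and $|t|\le4\epsilon$, then $|\cos\{(\theta+\pi+t)/2\}|\le\cos2\epsilon$. So the periodic Lipschitz function $g=\widehat w\widehat P_U$ satisfies
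\[
\|g\|_\infty+\|g'\|_\infty\le CAN^2(\cos2\epsilon)^{2N-1}.
\]
By the Cauchy--Schwarz inequality and Parseval's identity, $\|w*P_U\|\le\|g\|_\infty+2\|g'\|_\infty$. Since $N\ge M/(2h)$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minority}]
We prove (i) and (ii) together. Put $T'=5T$, $\sigma=4\sqrt{T'}/h$, $\theta=p_0^2/64$ and
\[
k=\big\lceil2e^2C_1\sigma(T')^{(1+\gamma)/2}\big\rceil,\qquad\text{so that}\qquad T'\le k\le CT^{1+\gamma/2}/h .
\]
Choose an integer $J\le Ck$ with $(8e/\theta)^k2^{-J}\le e^{-k}$. Apply Lemma \ref{lem:single} with $\rho^*=h/(C_2J^\gamma)$, using its final assertion when $\gamma=0$. Here $C_2$ is large enough to ensure that
\begin{equation}\label{eq:rho}
C_1(1+\dim F)^\gamma\rho\le h/4 .
\end{equation}
Then $\rho/4\ge C^{-1}(h/T)^C$ in general, and $\rho/4\ge h/C$ when $\gamma=0$. Apply Lemma \ref{lem:freq} to $S$, $F$, $T'$ and $\sigma$. Let $\mathcal G$ be the event in its part (b).

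\medskip\noindent\emph{Step 1: extrapolation.} Fix a value of $\xi$ that occurs on $\mathcal G$, with its direction $\ell$. The set in Lemma \ref{lem:freq}(b) has measure at least $\theta$, so it contains points $t_1<\dots<t_k$ with gaps at least $\theta/(2k)$. Let $a_j=\prod_{l\ne j}t_l/(t_l-t_j)$ be the Lagrange coefficients for evaluation at zero. Then
\[
\sum_j|a_j|\le\sum_j\frac{(4k/\theta)^{k-1}}{(j-1)!\,(k-j)!}\le(8e/\theta)^k .
\]
The interpolation remainder, applied to real and imaginary parts, gives
\[
\Big|1-\sum_ja_je^{it_j\ell(z)}\Big|\le\frac{2(2\|\ell\|)^k}{k!}\le2e^{-k},\qquad z\in B_1 .
\]
By Lemma \ref{lem:single}(b), the function $L^*_\xi=\sum_ja_jL_{\xi+t_j\ell}$ therefore satisfies
\[
\|L^*_\xi\|_\infty\le e^{Ck},\qquad|\sA L^*_\xi-e^{i\xi}\chi|\le3e^{-T'}\quad\text{on }B_1 .
\]

\medskip\noindent\emph{Step 2: averaging.} Partition the finite-dimensional space containing $\xi$ into countably many Borel cells $\Omega_l$ of diameter at most $e^{-T'}$ in $\sB^*$. Put $q_l=\bbP(\mathcal G\cap\{\xi\in\Omega_l\})$. Whenever $q_l>0$, choose a value $\xi^{(l)}\in\Omega_l$ that occurs on $\mathcal G$. Define
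\[
L_0=\re\sum_lq_lL^*_{\xi^{(l)}},\qquad K_0(z)=\chi(z)\,\E e^{i\xi(z)}=\chi(z)e^{-s(z)^2/2}\ge0 .
\]
Then $L_0$ is Borel and $\|L_0\|_\infty\le e^{Ck}$. On $B_1$, the errors from Step 1, from the cells and from $\mathcal G^c$ add up to $|\sA L_0-K_0|\le7e^{-T'}$.

\medskip\noindent\emph{Step 3: localization.} Let $\|z\|>h$. If $d(z,F)>\rho$, then $K_0(z)\le2^{-J}\le e^{-T'}$. Otherwise choose $y\in F$ with $\|z-y\|\le\rho$. By \eqref{eq:rho} and Lemma \ref{lem:freq}(a),
\[
s(z)\ge s(y)-s(z-y)\ge3\sigma h/4-\sigma h/4=2\sqrt{T'},
\]
so again $K_0(z)\le e^{-T'}$. If instead $\|z\|\le\rho/4$, then $s(z)\le\sqrt{T'}/4$ and $K_0(z)\ge e^{-T'/32}/2$.

Take $L=2e^{T'/32}L_0$ and $K=2e^{T'/32}K_0\one_{B_h}$. The residual is at most $16e^{-31T'/32}\le e^{-T}$. Thus $L$ is an $(h,\rho/4,e^{-T})$-weight with $\log\|L\|_\infty\le Ck$. This proves (i) and (ii).

\medskip
For (iii), apply Lemma \ref{lem:gap} with $M=\lfloor(T-1)/\log C_0\rfloor$, which is at least $cT$ when $T\ge C$. Then $\|w\|\le e^{T-1}$. Every $(h,r,e^{-T})$-weight satisfies
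\[
1-e^{-1}\le\int\sA L\,dw=\int L\,d(w*P_U)\le\|L\|_\infty e^{T-1-c_0M/h}.
\]
This gives the claim when $h\le1/C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:majority}]
Write $P_U$ as in \eqref{eq:partial}, and put $r=h/6$. Let $\nu_1$ be the restriction of $\nu$ to $\{\|u\|>5r\}$, let $\epsilon=\|\nu_1\|$, and let $f=(1-p_0)\nu_1\one_{B_r}$. The function $K=2(\sA\one_{B_r}-f)$ is at least $\one_{B_r}$ and vanishes outside $B_h$. For any bounded Borel $g$, the function $L=2(\one_{B_r}-g)$ satisfies
\[
\sA L=K+2(f-\sA g).
\]
It remains to solve $\sA g=f$ on $B_1$, exactly or approximately. We may assume $\epsilon>0$. Note that $f$ is a mixture, of total weight at most $\epsilon/2$, of indicators of balls of radius $r$. Let $B'$ be any such ball.

\medskip\noindent\emph{Step 1: anti-concentration.} Let $\lambda\in[0,1]$ satisfy $2p_0-1+\lambda>0$. Put $q=(1-p_0)/(p_0+\lambda)$ and
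\[
g=(p_0+\lambda)^{-1}\sum_{j\ge0}(-q)^j\nu^jf,\qquad\text{so that}\qquad f-\sA g=\lambda g .
\]
With $\tilde\nu=(\delta_0+\nu)/2$ and $\tilde q=2q/(1+q)$, we have $\sum_jq^j\nu^j=(1+q)^{-1}\sum_j\tilde q^j\tilde\nu^j$.

We use the theorem of \citet{Kleitman}, in the form given by \citet[\S4]{Bol}. If $t$ vectors in a normed space have norm at least one, then at most $\binom t{\lfloor t/2\rfloor}\le2^t(t+1)^{-1/2}$ of their $2^t$ subset sums lie in any set of diameter less than one.

Now $\tilde\nu^j$ is the law of a random subset sum of $j$ independent draws from $\nu$. The number $N_j$ of draws of norm greater than $5r$ is binomial with parameters $(j,\epsilon)$. Conditioning on the draws, and on which short draws are selected, gives
\[
\|\tilde\nu^j\one_{B'}\|_\infty\le\E(1+N_j)^{-1/2}\le\{(j+1)\epsilon\}^{-1/2}.
\]
Therefore $\|g\|_\infty\le C(1-\tilde q)^{-1/2}\le C(2p_0-1+\lambda)^{-1/2}$. For $p_0>1/2$, the choice $\lambda=0$ gives an exact weight of norm at most $C(2p_0-1)^{-1/2}$. The choice $\lambda=\eta^2$ gives the approximate weight in (i).

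\medskip\noindent\emph{Step 2: a killed random walk.} Let $Q\psi=\one_{B_1}\cdot(\nu\psi)$. We claim that
\begin{equation}\label{eq:green}
\sum_{j\ge0}Q^j\one_{B'\cap B_1}\le33/(r\epsilon).
\end{equation}
We may assume that the center $y$ of $B'$ has $\|y\|\le2$. Let $Z\sim\nu$, $\bar Z=Z\one\{\|Z\|\le2\}$ and $\mathcal E=\{\|\bar Z\|>5r\}$. Put $a=\E\bar Z$ and $a_1=\E(\bar Z\one_{\mathcal E})$. Choose unit functionals with $\ell(a)=\|a\|$ and $\ell_1(a_1)=\|a_1\|$, and define
\[
V(z)=\|z-y\|+\{\ell_1(z-y)-r\}_++2\ell(z).
\]
This function is convex, and its first two terms are $1$-Lipschitz. Hence
\[
\delta(z):=\E V(z+\bar Z)-V(z)\ge V(z+a)-V(z)\ge0 .
\]
For $z\in B'$ we bound the three terms separately. On $\mathcal E$, the first increases by at least $3r$. On $\mathcal E^c$, a norming functional for $z-y$ shows that its contribution to $\delta(z)$ is at least $-\|a-a_1\|$. The second term vanishes at $z$ and contributes at least $\|a_1\|-2r\bbP(\mathcal E)$. The third contributes $2\|a\|$. Thus $\delta\ge r\bbP(\mathcal E)$ on $B'$.

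We have $|V|\le16$ on $B_3$. Put $\Psi=(17-V)\one_{B_1}$, so that $0\le\Psi\le33$. A step of norm greater than $2$ leaves $B_1$. Consequently,
\[
\Psi-Q\Psi\ge\{\delta+\bbP(\|Z\|>2)\}\one_{B_1}\ge r\epsilon\one_{B'\cap B_1}.
\]
Applying $Q^j$ and summing proves \eqref{eq:green}.

With $q=(1-p_0)/p_0\le1$, the series $g=p_0^{-1}\sum_j(-q)^jQ^j(f\one_{B_1})$ now converges absolutely, and $\|g\|_\infty\le33/r$. By dominated convergence, $\sA g=f$ on $B_1$. This completes (i).

\medskip\noindent\emph{Step 3: the lower bound.} Let $N$ be an integer with $1\le N\le\min\{(2p_0-1)^{-1/2},1/(2h)\}$. Put $\psi(t)=(1-t^2)_+^2$ and
\begin{equation}\label{eq:walk}
\nu=\tfrac12(\delta_{\mathbf e/N}+\delta_{-\mathbf e/N}),\qquad w=\sum_j(-1)^j\psi(j/N)\,\delta_{j\mathbf e/N}.
\end{equation}
Up to sign, the mass of $w*P_U$ at $j\mathbf e/N$ is
\[
(2p_0-1)\psi(\tfrac jN)-\tfrac{1-p_0}2\big\{\psi(\tfrac{j+1}N)-2\psi(\tfrac jN)+\psi(\tfrac{j-1}N)\big\}.
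\]
This vanishes for $|j|>N$. Since $\psi'$ is $8$-Lipschitz, its absolute value is always at most $3/N^2$. Every $(h,r,0)$-weight therefore satisfies $1\le\int\sA L\,dw\le9\|L\|_\infty/N$. The largest admissible $N$ gives (ii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:two}]
Let $V$ have distribution function $\varphi$, and let $\mu_0$ be the law of $V\one\{V>h\}\mathbf e$. Then $\mu_0(\{0\})=\varphi(h)$ and $\mu_0(B_r)\ge\varphi(r)$. By \eqref{eq:budget}, some probability measure $\mu_1$ on $B_1\setminus B_h$ dominates $\varphi(h)h^\alpha\|z\|^{-\alpha}|w|(dz)$ on that set. The law $P_X=\mu_0/4+\mu_1/4+\mu_2/2$ satisfies \ref{A1} and \ref{A2}; in case (a), take $\mu_2=\mu_1$.

Put $\mu=\varphi(h)h^\alpha w/8$. There is a version $m$ of $d\mu/dP_X$ with $m=h^\alpha/2$ on $B_h$, $|m(z)|\le\|z\|^\alpha/2$ on $B_1\setminus B_h$, and $m=0$ elsewhere. Consider the two models with $Y\in\{-1,1\}$ and regression functions $m$ and $-m$. Both satisfy \ref{A3}, and their targets differ by $h^\alpha$.

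The two models have the same $P_W$. In them $\E(Y\mid W)=\pm g_0(W)$, where $g_0=d(\mu*P_U)/dP_W$ and $|g_0|\le1$. We claim that $\int g_0^2\,dP_W\le1/(8n)$. In case (a) this follows from $g_0^2\le|g_0|$, and in case (b) from $P_W\ge(\mu_2*P_U)/2$.

The Hellinger affinity of the two samples is thus
\[
\Big\{\int(1-g_0^2)^{1/2}\,dP_W\Big\}^n\ge\Big(1-\frac1{8n}\Big)^n\ge\frac78 .
\]
So their total variation distance is at most $(1-49/64)^{1/2}<1/2$. For any estimator, the two risks then sum to at least $h^\alpha/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
For (i), the asserted rate is $h_n^\alpha$, where
\[
h_n=\min\big[\{n(2p_0-1)\}^{-1/(2\beta)},\ n^{-1/(2\beta+2)},\ n^{-1/(4\beta)}\big].
\]
Lemma \ref{lem:risk} and Theorem \ref{thm:majority}(i), with $\eta=n^{-1/4}$ for the approximate weight, give
\[
\sR_n(p_0)\le2h^\alpha+Ch^{-\kappa}\min\big[\{n(2p_0-1)\}^{-1/2},\ n^{-1/2}h^{-1},\ n^{-1/4}\big].
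\]
Taking $h=h_n$ proves the upper bound.

For the lower bound, put $N(h)=\min\{(2p_0-1)^{-1/2},h^{-1},h^{-\beta}\}$. Use \eqref{eq:walk} with $N=\max\{1,\lfloor c_1N(h)\rfloor\}$, where $c_1\le1/2$. The left side of \eqref{eq:budget} vanishes if $N=1$. Otherwise it is at most
\[
2h^\beta N^\alpha\sum_{1\le j<N}j^{-\alpha}\le Ch^\beta N^{\max(1,\beta)}\le Cc_1 ,
\]
where for $\alpha=1$ we used $\beta>1$. So \eqref{eq:budget} holds for small $c_1$.

Let $\mu_2$ be uniform on $\{j\mathbf e/N:1\le|j|\le N\}$. Then $\mu_2*P_U$ gives mass at least $(1-\bar p)/(2N)$ to each $j\mathbf e/N$ with $|j|\le N$. The integral in Lemma \ref{lem:two}(b) is therefore at most $54/\{(1-\bar p)N^2\}$. For $h=c_2h_n$ with $c_2\le1/2$, we have
\[
\sqrt n\,h^\beta\le c_2^\beta N(h_n)\le c_2^\beta N(h)\le2c_2^\beta N/c_1 .
\]
Condition (b) follows for small $c_2$, and this proves (i).

For (ii), consider first any $\varphi$. For small $h$, apply Lemma \ref{lem:gap} with $M=\lfloor\log\{1/\varphi(h)\}/\log C_0\rfloor\ge1$. Then $\varphi(h)\|w\|\le1$, so \eqref{eq:budget} holds. Lemma \ref{lem:two}(a) shows that, for small $h$,
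\begin{equation}\label{eq:lower}
h^{-1}\log\{1/\varphi(h)\}\ge C\log n\quad\Longrightarrow\quad\sR_n(p_0)\ge h^\alpha/4 .
\end{equation}
For $\varphi(r)=r^\kappa$, take $h=c\log\log n/\log n$.

For the upper bound, let $C$ be the constant of Theorem \ref{thm:minority}, and take $T=\lceil\{(2C+1)\kappa+1\}\log(1/h)\rceil$. For small $h$ we have $r\ge h^{2C+1}$, and hence $e^{-T}/\varphi(r)\le h$. Take $h=C'(\log\log n)^{1+\gamma/2}/\log n$, with $C'$ so large that $\|L\|_\infty\le n^{1/4}$. Lemma \ref{lem:risk} then bounds the risk by a constant multiple of $h^\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
For (i), the lower bound is \eqref{eq:lower} with $h=1/\log n$. For the upper bound, fix $\delta\in(0,1)$. Apply Theorem \ref{thm:minority}(i) with $h=(\log n)^{-1/(1+2\delta)}$ and $T=\lceil h^{-\delta}\rceil$. For large $n$ we have $1/\varphi(r)\le e^{T/2}$ and $e^{T/2}\|L\|_\infty\le n^{1/4}$. Lemma \ref{lem:risk} gives risk $O(h^\alpha)$, and $\delta$ is arbitrary.

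For (ii), use the exact weight of Theorem \ref{thm:majority} with $\varphi(h/6)=n^{-1/4}$. The lower bound is Lemma \ref{lem:two}(a) with $w=P_U=\delta_0$ and $\varphi(h)=1/n$.

For (iii), the lower bound is \eqref{eq:lower} with $h=c(\log n)^{-1/(\kappa+1)}$. In a Hilbert space, apply Theorem \ref{thm:minority}(ii) with $h=C'(\log n)^{-1/(\kappa+1)}$, $r=h/C$ and $T=\lceil2r^{-\kappa}\rceil$. Then $1/\varphi(r)\le e^{T/2}$, and $e^{T/2}\|L\|_\infty\le n^{1/4}$ if $C'$ is large. Lemma \ref{lem:risk} again gives risk $O(h^\alpha)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ball(1997)]{Ball}
K. Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, 1--58. Cambridge University Press, 1997.

\bibitem[Belomestny and Goldenshluger(2021)]{BG}
D. Belomestny and A. Goldenshluger. Density deconvolution under general assumptions on the distribution of measurement errors. \emph{Ann. Statist.}, 49:615--649, 2021.

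\bibitem[Bollob\'as(1986)]{Bol}
B. Bollob\'as. \emph{Combinatorics}. Cambridge University Press, 1986.

\bibitem[Boucheron et~al.(2013)]{BLM}
S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[\v{C}ekanavi\v{c}ius(2016)]{Cek}
V. \v{C}ekanavi\v{c}ius. \emph{Approximation Methods in Probability Theory}. Springer, 2016.

\bibitem[Chang(2002)]{Chang}
M.-C. Chang. A polynomial bound in Freiman's theorem. \emph{Duke Math. J.}, 113:399--419, 2002.

\bibitem[Delaigle and Meister(2011)]{DM}
A. Delaigle and A. Meister. Nonparametric function estimation under Fourier-oscillating noise. \emph{Statist. Sinica}, 21:1065--1092, 2011.

\bibitem[Fan and Truong(1993)]{FT}
J. Fan and Y. K. Truong. Nonparametric regression with errors in variables. \emph{Ann. Statist.}, 21:1900--1925, 1993.

\bibitem[Guha Niyogi and Dey(2026)]{GD}
P. Guha Niyogi and P. Dey. Nonparametric regression with measurement error in Banach spaces. arXiv:2609.14844, 2026.

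\bibitem[Hesse(1995)]{Hesse}
C. H. Hesse. Deconvolving a density from partially contaminated observations. \emph{J. Multivariate Anal.}, 55:246--260, 1995.

\bibitem[Kleitman(1970)]{Kleitman}
D. J. Kleitman. On a lemma of Littlewood and Offord on the distributions of linear combinations of vectors. \emph{Adv. Math.}, 5:155--157, 1970.

\bibitem[Lepski and Willer(2017)]{LW}
O. V. Lepski and T. Willer. Estimation in the convolution structure density model. Part I: oracle inequalities. arXiv:1704.04418, 2017.

\bibitem[Meister(2007)]{Meister}
A. Meister. Deconvolving compactly supported densities. \emph{Math. Methods Statist.}, 16:63--76, 2007.

\bibitem[Polyanskiy et~al.(2017)]{PSW}
Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. arXiv:1702.05574, 2017.

\end{thebibliography}

\end{document}
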